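# A Short Proof of Asymptotic Tightness for Network Revenue Management with Product-Specific No-Shows

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear programs are often used to bound the optimal expected profit of an airline that overbooks its network. Kunnumkal, Talluri and Topaloglu (2012) study a deterministic and a randomized linear program for a model with independent time periods and independent, product-specific no-shows. They prove that both bounds become tight as capacities and expected demand grow in proportion. In this paper, we give a short and self-contained proof of this theorem, with no additional assumptions. We give each product a fixed quota of seats at departure. The quotas fit on the flights by construction, so the only probabilistic estimate needed is that a sum of independent Bernoulli random variables has variance at most its mean. Our proof also recovers the square-root order of the gap and the asymptotic optimality of the booking policy derived from the deterministic linear program.

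**Keywords:** Network revenue management, overbooking, no-shows, linear programming, asymptotic optimality.

## Introduction

An airline that overbooks has two decisions to make. It chooses which requests to accept during the booking horizon and, at departure, which passengers to turn away. On a network, the second decision is an integer program, since removing one passenger can free seats on several flights. The optimal expected profit is hard to compute, so it is useful to know how well linear programs approximate it.

Kunnumkal, Talluri and Topaloglu (2012), henceforth KTT, answer this question when show-up probabilities depend on the product and the booking time. They show that a randomized linear program gives a bound between the optimal expected profit and the value of the deterministic linear program. Their main theorem states that both bounds are asymptotically tight when capacities and expected demand are scaled by a common factor. These results are Propositions 2, 4 and 5 and Corollary 6 in the May 2011 version of their paper.

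Most of the work in their proof concerns boarding. They board passengers by coin flips, which may call for more seats than a flight has. They therefore introduce an auxiliary policy that can exceed capacity at a large penalty and compare it with the feasible policy through a sample path coupling. They then bound the penalty by a variance calculation for each flight leg and an inequality of Gallego (1992).

In this paper, we board passengers in a way that cannot overfill a flight. The deterministic linear program plans to carry a certain number of passengers for each product. We round this number down and use it as a quota. The number of denied boardings for a product is then simply the excess of its show-ups over its quota, and the network plays no further role.

Our contributions are as follows. 1) We prove asymptotic tightness without randomized boarding, an auxiliary policy, an artificial penalty, a coupling or Gallego's inequality. One sample path inequality, displayed in (10), and the variance of a Bernoulli sum take their place. 2) We obtain the ordering of the two bounds by taking one expectation, without convexity or concavity lemmas. The theorem and the booking policy belong to KTT, and our contribution is the proof.

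## 1 Related work

The deterministic linear program with overbooking is due to Bertsimas and Popescu (2003), and Erdelyi and Topaloglu (2009) prove that it bounds the optimal expected profit from above. Talluri and van Ryzin (1999) introduce the randomized linear program without no-shows, and KTT extend it to overbooking. We compare these programs by taking expectations of constraints that hold on every sample path, which is a standard way to obtain fluid bounds.

Two earlier ideas are close to our argument. Cooper (2002) shows that fixed allocations to products, taken from a linear program, are asymptotically optimal in the absence of overbooking. His allocations limit bookings, whereas ours limit boardings. Kunnumkal and Topaloglu (2008) approximate the denied boarding cost by a function that is separable by itineraries, so that the dynamic program decomposes; see also Erdelyi and Topaloglu (2009). Our quotas produce a separable function of this kind. We claim neither idea as new. Our observation is that, combined with the booking policy of KTT, they prove the theorem in a few lines.

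Later work treats other models and benchmarks. Dai, Kleywegt and Xiao (2019) study networks with cancellations and no-shows under independent and choice-based demand. As reported by Freund and Zhao (2023), they obtain a loss of square-root order. Freund and Zhao (2023) use compensated coupling to obtain bounded loss against a hindsight benchmark, for a single resource and a denied boarding cost common to all products. The proof of KTT is the most direct earlier proof that we know of the theorem considered here.

Section 2 sets up the model. Sections 3 and 4 define the two linear programs and order their values. Section 5 proves asymptotic tightness and Section 6 concludes.

## 2 Problem Formulation

We have flight legs $i=1,\dots,m$, products $j=1,\dots,n$ and time periods $t=1,\dots,\tau$. Leg $i$ has capacity $c_i\ge 0$. We set $a_{ij}=1$ if product $j$ uses leg $i$ and $a_{ij}=0$ otherwise. A sale of product $j$ earns $f_j\ge 0$, and denying boarding to its holder costs $\theta_j\ge 0$.

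Let $D_{jt}$ be the indicator of a request for product $j$ in period $t$, with $\mathbb{E}\{D_{jt}\}=p_{jt}$. Each period brings at most one request and different periods are independent. Let $S_{jt}$ indicate whether a reservation for product $j$ made in period $t$ would show up, with $\mathbb{E}\{S_{jt}\}=q_{jt}$. The variables $S=\{S_{jt}:\forall j,t\}$ are independent of each other and of $D=\{D_{jt}:\forall j,t\}$. KTT also assume that $f_j\le\theta_jq_{jt}$, which we do not need.

Given binary acceptance decisions $x$ and show-ups $s$, the denied boarding cost is

$$\Pi(s,x)=\min\ \sum_{j=1}^n\sum_{t=1}^{\tau}\theta_jw_{jt}\tag{1}$$

$$\text{subject to}\quad\sum_{j=1}^n\sum_{t=1}^{\tau}a_{ij}[s_{jt}x_{jt}-w_{jt}]\le c_i\quad\forall i\tag{2}$$

$$0\le w_{jt}\le s_{jt}x_{jt}\quad\forall j,t\tag{3}$$

$$w_{jt}\text{ integer}\quad\forall j,t.\tag{4}$$

A policy chooses $X_{jt}\in\{0,1\}$ with $X_{jt}\le D_{jt}$. It may use the requests up to period $t$ and coin flips that are independent of $(D,S)$. Its expected profit is $\mathbb{E}\{\sum_{j,t}f_jX_{jt}-\Pi(S,X)\}$. We let $V$ be the optimal expected profit, which KTT denote by $V_1(\bar 0)$. Fixing the coin flips turns any policy into one of finitely many deterministic policies, so a deterministic policy attains $V$.

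## 3 Deterministic Linear Program

Replacing demands and show-ups by their means gives

$$z_{DLP}=\max\ \sum_{j=1}^n\sum_{t=1}^{\tau}[f_jy_{jt}-\theta_jw_{jt}]\tag{5}$$

$$\text{subject to}\quad\sum_{j=1}^n\sum_{t=1}^{\tau}a_{ij}[q_{jt}y_{jt}-w_{jt}]\le c_i\quad\forall i\tag{6}$$

$$0\le y_{jt}\le p_{jt}\quad\forall j,t\tag{7}$$

$$0\le w_{jt}\le q_{jt}y_{jt}\quad\forall j,t.\tag{8}$$

Here $y_{jt}$ and $w_{jt}$ are the planned sales and denied boardings. The zero solution is feasible, so $z_{DLP}\ge0$.

Fix any optimal solution $(\hat y,\hat w)$. Following KTT, we consider the policy that accepts a request for product $j$ in period $t$ with probability $\hat y_{jt}/p_{jt}$, using an independent coin flip in each period and reading $0/0$ as $0$. We call it the *static policy* and denote its expected profit by $\mathsf{Prof}$, so that $\mathsf{Prof}\le V$.

## 4 Randomized Linear Program

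Let $\tilde\Pi(s,x)$ be the optimal value of problem (1)-(3), where we drop integrality and allow fractional $x$. For a realization $d$ of the demands, define

$$z_{RLP}(d)=\max\Big\{\sum_{j=1}^n\sum_{t=1}^{\tau}f_jy_{jt}-\mathbb{E}\{\tilde\Pi(S,y)\}\ :\ 0\le y_{jt}\le d_{jt}\ \ \forall j,t\Big\}.\tag{9}$$

With one copy of $w$ for each value of $S$, this is a linear program over a nonempty bounded set, so the maximum is attained. The randomized linear programming bound is $z_{RLP}=\mathbb{E}\{z_{RLP}(D)\}$. The next proposition orders the three values.

**Proposition 1** *We have $V\le z_{RLP}\le z_{DLP}$.*

**Proof** Given $D=d$, the decisions of an optimal deterministic policy are feasible for (9). Since $\tilde\Pi\le\Pi$ and $S$ is independent of $D$, the conditional expected profit of this policy is at most $z_{RLP}(d)$. Thus $V\le z_{RLP}$.

Next, let $y(d)$ solve (9) and let $w(d,s)$ attain $\tilde\Pi(s,y(d))$. On every sample path, $Y=y(D)$ and $W=w(D,S)$ satisfy

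$$\sum_{j=1}^n\sum_{t=1}^{\tau}a_{ij}[S_{jt}Y_{jt}-W_{jt}]\le c_i,\qquad 0\le Y_{jt}\le D_{jt},\qquad 0\le W_{jt}\le S_{jt}Y_{jt}.$$

By independence, $\mathbb{E}\{S_{jt}Y_{jt}\}=q_{jt}\mathbb{E}\{Y_{jt}\}$. Taking expectations therefore shows that $(\mathbb{E}\{Y\},\mathbb{E}\{W\})$ satisfies (6)-(8). Its objective value in (5) is $z_{RLP}$, so $z_{RLP}\le z_{DLP}$. □

## 5 Asymptotic Optimality

We begin by bounding the loss of the static policy in an arbitrary instance. Let $\lambda_j=\sum_{t=1}^{\tau}q_{jt}p_{jt}$ be the expected number of show-ups for product $j$ if every request is accepted, and write $[b]^+=\max\{b,0\}$.

**Proposition 2** *We have $\mathsf{Prof}\ge z_{DLP}-\sum_{j=1}^n\theta_j\big(1+\sqrt{\lambda_j}\big)$.*

**Proof** Let $\mu_j=\sum_tq_{jt}\hat y_{jt}$ and $\omega_j=\sum_t\hat w_{jt}$ be the planned show-ups and denied boardings for product $j$, and give this product the quota

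$$u_j=\lfloor\mu_j-\omega_j\rfloor.$$

By (8), each $u_j$ is a nonnegative integer. By (6), we have $\sum_ja_{ij}u_j\le c_i$ for every leg $i$.

Let $X$ be the decisions of the static policy and $N_j=\sum_tS_{jt}X_{jt}$ be the number of show-ups for product $j$. Since the quotas fit on every leg, boarding $\min\{N_j,u_j\}$ passengers of each product $j$ and denying the rest is feasible for (1)-(4). Using $u_j\ge\mu_j-\omega_j-1$, we get

$$\Pi(S,X)\ \le\ \sum_{j=1}^n\theta_j[N_j-u_j]^+\ \le\ \sum_{j=1}^n\theta_j\big(\omega_j+1+|N_j-\mu_j|\big).\tag{10}$$

For fixed $j$, the terms $S_{jt}X_{jt}$ are independent across $t$ and are Bernoulli with means $q_{jt}\hat y_{jt}$. Hence $N_j$ has mean $\mu_j$ and variance at most $\mu_j$, and $\mu_j\le\lambda_j$ by (7). By the Cauchy-Schwarz inequality, $\mathbb{E}\{|N_j-\mu_j|\}\le\sqrt{\lambda_j}$. The expected revenue of the static policy is $\sum_{j,t}f_j\hat y_{jt}=z_{DLP}+\sum_j\theta_j\omega_j$. Subtracting the expectation of (10) gives the result. □

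The proof bounds the cost of the quota rule itself. The guarantee therefore also holds if the airline never solves problem (1)-(4) and boards the passengers of each product in order of arrival until their quota is full.

We now turn to the scaling of KTT. For a positive integer $\kappa$, problem $\mathcal P^\kappa$ has capacities $\kappa c_i$ and $\kappa\tau$ periods. Its request and show-up probabilities in period $t$ are $p_{j\lceil t/\kappa\rceil}$ and $q_{j\lceil t/\kappa\rceil}$. Each original period thus becomes a block of $\kappa$ independent copies. We mark the quantities of problem $\mathcal P^\kappa$ with a superscript $\kappa$. The following proposition is the main result.

**Proposition 3** *For every $\kappa$, we have*

$$\kappa z_{DLP}-\sum_{j=1}^n\theta_j\big(1+\sqrt{\kappa\lambda_j}\big)\ \le\ \mathsf{Prof}^\kappa\ \le\ V^\kappa\ \le\ z^\kappa_{RLP}\ \le\ z^\kappa_{DLP}\ =\ \kappa z_{DLP}.\tag{11}$$

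*In particular, if $z_{DLP}>0$, then $\lim_{\kappa\to\infty}V^\kappa/z^\kappa_{DLP}=1$.*

**Proof** Copying a feasible solution of (5)-(8) across each block gives a feasible solution for $\mathcal P^\kappa$ with $\kappa$ times the objective value. Conversely, averaging a feasible solution for $\mathcal P^\kappa$ over each block gives a feasible solution of (5)-(8) with $1/\kappa$ times the objective value. Hence $z^\kappa_{DLP}=\kappa z_{DLP}$. The inequalities in (11) follow from Propositions 1 and 2 applied to $\mathcal P^\kappa$, where $\lambda^\kappa_j=\kappa\lambda_j$. Dividing by $\kappa z_{DLP}$ gives the limit. □

The condition $z_{DLP}>0$ only ensures that the ratio is defined. If $z_{DLP}=0$, then $V^\kappa=z^\kappa_{RLP}=z^\kappa_{DLP}=0$ by (11) and the fact that rejecting every request earns zero, so both bounds are exact.

When $z_{DLP}>0$, every term in (11) equals $\kappa z_{DLP}\,(1-O(1/\sqrt\kappa))$. This gives the remaining conclusions.

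**Corollary 4** *If $z_{DLP}>0$, then $V^\kappa/z^\kappa_{DLP}$, $V^\kappa/z^\kappa_{RLP}$ and $\mathsf{Prof}^\kappa/V^\kappa$ are all $1-O(1/\sqrt\kappa)$ as $\kappa\to\infty$. Thus, both upper bounds are asymptotically tight and the static policy is asymptotically optimal.*

The gap in (11) has the same order in $\kappa$ as the one obtained by KTT, with a different constant. Appendix A shows that this order cannot be improved in general for $z^\kappa_{DLP}-V^\kappa$.

## 6 Conclusions

In this paper, we gave a short proof that the deterministic and randomized linear programs are asymptotically tight in the overbooking model of KTT. Fixed boarding quotas satisfy the capacity constraints on every sample path, which lets us analyze one product at a time. Beyond what the deterministic linear program already plans, the expected number of denied boardings for a product is at most one for rounding plus one standard deviation of its show-ups.

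## A Appendix: The Order of the Gap

This example is not needed for the proofs above. Bumpensanti and Wang (2020) give a similar one without overbooking.

Take one leg and one product that uses it, with $\tau=2$, $c_1=1$, $f_1=1$, $\theta_1=2$, $p_{1t}=1$ and $q_{1t}=1/2$. The objective (5) is twice the left side of (6), so it is at most $2$. The solution $y=(1,1)$, $w=(0,0)$ attains this value, and so $z^\kappa_{DLP}=2\kappa$.

Consider any policy for $\mathcal P^\kappa$ and let $N$ be its number of show-ups. Its expected revenue is $2\,\mathbb{E}\{N\}$ and its denied boarding cost is $2[N-\kappa]^+$, so its expected profit is $2\,\mathbb{E}\{\min\{N,\kappa\}\}$. Accepting every request is therefore optimal. In this case, $N$ is binomial with parameters $(2\kappa,1/2)$ and

$$z^\kappa_{DLP}-V^\kappa=2\,\mathbb{E}\{[\kappa-N]^+\}=\mathbb{E}\{|N-\kappa|\}\sim\sqrt{\kappa/\pi}.$$

The last step uses the central limit theorem. The first absolute moments converge because the variables $(N-\kappa)/\sqrt\kappa$ all have second moment $1/2$ and are thus uniformly integrable.
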